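\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\pnm}{\mathrm{PNM}}
\newcommand{\nm}[1]{\mathrm{NM}_{#1}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\begin{document}
\title{Constant Selfishness Suffices to Crown a 3-King}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A tournament rule turns the results of a round robin into a lottery over the agents. In the partially transferable utility model of Pennock, Schvartzman, and Xue, two agents fix their match only when their joint gain exceeds $\lambda$ times what either of them gives up. Recent rules deter this with a selfishness $\lambda$ that is independent of the number of agents, but their fairness guarantee is only that an undefeated agent wins. We ask how much can be promised about the winner of \emph{every} tournament.

An agent is a $k$-king if she reaches each opponent by a chain of at most $k$ wins. Requiring the winner to be a $k$-king interpolates between cover consistency ($k=2$) and top cycle consistency ($k=\infty$). We give an explicit monotone rule that always selects a $3$-king and that, for every number of agents, no pair can manipulate at selfishness $\lambda=3\cdot10^9$. The rule is also dominant sub-tournament consistent. The constant is not optimized, but the distance $3$ is best possible: with five or more agents, a rule that always selects a $2$-king is manipulable at every level of selfishness.
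\end{abstract}

\section{Introduction}

In a round robin every two of $n$ agents play once, and a tournament rule uses the results to draw a champion. The organizer has two concerns. The champion should have a credible claim against each rival, and no two agents should want to agree on the result of their match beforehand.

Whether a pair wants to do so depends on how each partner values the other's success. Pennock, Schvartzman, and Xue~\cite{PSX} measure this by a selfishness parameter $\lambda$. A monotone rule is 2-$\nm{\lambda}$ if throwing a match never gives the beneficiary more than $\lambda+1$ times the probability that the thrower loses. They arrange four fairness properties in a hierarchy: Condorcet consistency, top cycle consistency, and two strengthenings of the latter, cover consistency and dominant sub-tournament consistency (DSTC). They then examine eight rules, all top cycle consistent, and show that each either needs $\lambda=\Omega(n)$ or is manipulable for every $\lambda$.

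Constant selfishness has since been achieved at the bottom of this hierarchy. There are monotone, Condorcet consistent rules with $\lambda=11$~\cite{PSW} and with $\lambda=2$~\cite{DLW}. Condorcet consistency, however, promises nothing once every agent has lost a match. For example, when three agents form a cycle and all beat a fourth, the rule of~\cite{DLW} sometimes crowns the fourth.

A standard way to grade a champion's claim is by the length of the chains of wins that support it. A $k$-king reaches every opponent by a chain of length at most $k$. The $2$-kings are the uncovered agents, and the top cycle consists of the agents who are $k$-kings for some $k$. A bound on $k$ is far more demanding than membership in the top cycle. Suppose that each agent $m$ loses to $m+1$ and beats $m+2,\dots,n$. Then all $n\geq3$ agents belong to the top cycle, but only the first four can be $3$-kings.

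Our main result (Theorems~\ref{thm:fair} and~\ref{thm:main}) is a monotone DSTC rule that always selects a $3$-king and is 2-$\nm{\lambda}$ for all $n$, with $\lambda=3\cdot10^9$. A short argument (Theorem~\ref{thm:lower}) shows that for $n\ge5$ the number $3$ cannot be replaced by $2$, whatever the value of $\lambda$. Thus a fixed amount of selfishness already buys the best distance guarantee that fully selfish agents would allow.

The difficulty lies in the agents who must receive probability exactly zero. If an agent receives zero whether she wins or loses a match, then that match must have exactly no effect on her opponent either. So spare probability cannot be spread over the field, and even dividing scores by their sum is dangerous. Our rule draws a $2$-king, favoring those with few losses, and makes her pay each agent who beat her. The price is governed by the record of her closest competitor. She keeps little while her lead is small, so a match that changes the leader does not move much of her probability. Two small corrections handle the matches that this scheme misprices.

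\subsection{Related Work}

Pairwise manipulation of tournament rules was introduced by Altman, Procaccia, and Tennenholtz~\cite{APT}. Altman and Kleinberg~\cite{AK} gave top cycle consistent rules that resist it when utility is nontransferable. For fully transferable utility, Schneider, Schvartzman, and Weinberg~\cite{SSW} showed that $1/3$ is the smallest additive gain to which a Condorcet consistent rule can hold a pair. Schvartzman et al.~\cite{SWZZ} attained this bound with a cover consistent rule, Randomized King of the Hill.

Pennock, Schvartzman, and Xue~\cite{PSX} proved that Condorcet consistency forces $\lambda\geq1$, and conjectured that $\lambda=1$ is attainable. The works closest to ours are the advances on that conjecture by Pennock, Schoepflin, and Wang~\cite{PSW} and by Ding, Li, and Wang~\cite{DLW}. Weights that decay geometrically with an agent's losses appear in both, and~\cite{DLW} credits an agent with the weights of those she beats. We use both ideas. Our constant is much larger than theirs, and our improvement is in fairness; see Table~\ref{tab:summary}.

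Computing an agent's price from data that she cannot influence is a familiar device in impartial division~\cite{CMT}. For background on covering and the top cycle, see~\cite{BBH}. For $3$-kings in knockout tournaments, see~\cite{KSV}.

\begin{table}
\caption{Monotone rules, their proven fairness guarantees, and the selfishness they need. The first two rows are from~\cite{PSX}.}
\label{tab:summary}
\centering
\begin{tabular}{c||c|c}
Rule & Fairness & 2-$\nm{\lambda}$\\ \hline
Uniform on the top cycle~\cite{AK} & DSTC & needs $\lambda=\Omega(n)$\\
Randomized King of the Hill~\cite{SWZZ} & DSTC, $2$-king & for no $\lambda$\\
Pennock, Schoepflin, and Wang~\cite{PSW} & Condorcet & $\lambda=11$\\
Ding, Li, and Wang~\cite{DLW} & Condorcet & $\lambda=2$\\
King Slayer (this paper) & DSTC, $3$-king & $\lambda=3\cdot10^9$
\end{tabular}
\end{table}

\section{Preliminaries}

\begin{definition}[Tournament, tournament rule]
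A tournament $T$ on a finite set of agents specifies, for all distinct $x$ and $y$, exactly one of $x\succ y$ ($x$ beats $y$) and $y\succ x$. A tournament rule $r$ assigns to each nonempty tournament $T$ a probability distribution $(r_x(T))_x$ on its agents.
\end{definition}

We write $T|_U$ for the restriction of $T$ to a set $U$, and $T-x$ for $T$ with $x$ deleted. The tournament $T^{xy}$ is $T$ with the match between $x$ and $y$ reversed. The number of losses of $x$ is $d_x(T)$.

\subsection{Fairness Properties}

\begin{definition}[$k$-king consistency]
An agent is a $k$-king if she has a directed path of length at most $k$ to every other agent. A rule is $k$-king consistent if it gives positive probability only to $k$-kings.
\end{definition}

We call a $2$-king simply a \emph{king}, and write $K(T)$ for the set of kings. Agent $y$ \emph{covers} $x$ if $y\succ x$ and no $l$ satisfies $x\succ l\succ y$. The kings are the agents whom nobody covers, so $2$-king consistency is cover consistency. Covering is transitive, and hence every non-king is covered by a king. Every $k$-king lies in the top cycle, so $k$-king consistency implies top cycle consistency and Condorcet consistency.

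We also say that $y$ \emph{nearly covers $x$ through $l$} if $y\succ x$ and $l$ is the only agent with $x\succ l\succ y$.

\begin{definition}[Dominant sub-tournament consistency~\cite{PSX}]
A nonempty set $U$ is dominant if each of its members beats each non-member. A rule is DSTC if $r_x(T)=r_x(T|_U)$ whenever $U$ is dominant and $x\in U$.
\end{definition}

\subsection{Non-manipulability Properties}

\begin{definition}[2-non-manipulability~\cite{PSX}]
Let $\lambda,\alpha\ge0$. A rule is 2-$\nm{\lambda}$-$\alpha$ if, for all $T$, all $i\neq j$, and $T'=T^{ij}$,
\[
r_i(T')+r_j(T')-r_i(T)-r_j(T)\le\lambda\max_{x\in\{i,j\}}\bigl(r_x(T)-r_x(T')\bigr)+\alpha .
\]
It is 2-$\nm{\lambda}$ if this holds with $\alpha=0$. It is 2-Pareto non-manipulable (2-$\pnm$) if no reversal of a match helps one of its two players without hurting the other.
\end{definition}

\begin{definition}[Monotonicity]
A rule is monotone if $r_i(T)\geq r_i(T^{ij})$ whenever $i\succ j$ in $T$.
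\end{definition}

A monotone rule is 2-$\nm{\lambda}$ exactly when, in each reversal, the new winner gains at most $\lambda+1$ times what the new loser loses.

\subsection{The King Slayer Rule}

Fix the constants
\[
\theta=\tfrac1{16},\qquad L=40,\qquad \gamma=\tfrac1{50},\qquad \varepsilon=10^{-6}.
\]
In a tournament $G$, let $D_x(G)=L+d_x(G)$, and call $e_x(G)=\theta^{D_x(G)}$ the \emph{weight} of $x$. Put
\begin{gather*}
Z(G)=\sum_{x\in K(G)}e_x(G),\qquad Z^+(G)=\sum_{x\in G}e_x(G),\\
Y_v(G)=\sum_{x\in G:\,x\succ v}e_x(G),\qquad \mu(G)=3+\log_\theta Z(G),
\end{gather*}
with $\mu=\infty$ for the empty tournament. Thus $\mu-3$ is a soft minimum of the numbers $D_x$. We omit the argument when it is the input tournament $T$. We write $e(X)$ for a sum of weights over a set $X$, and likewise for other vectors.

The \textbf{King Slayer} rule (KS) is defined as follows for $n\geq2$.

\begin{enumerate}
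\item \textbf{Root.} Draw a root $v$ with probability $w_v=\ind{v\in K}\,e_v/Z$. She starts with one unit of probability.

\item \textbf{Shares.} The root pays $1/\tau_{v,l}$ to each $l\succ v$, where
\[
\tau_{v,l}=\max\{D_v,m_{v,l}\},\qquad m_{v,l}=\min\{\mu(T-v-l),\,2D_l\}.
\]
This leaves her $q_v=1-\sum_{l\succ v}1/\tau_{v,l}$.

\item \textbf{Side payments.} For $x\neq v$ let
\[
f_{v,x}(m,Y)=2^{-(m+D_v)}+\frac{\ind{x\succ v}}{(m+D_v)^2}\cdot\frac{\theta^m}{\theta^m+Y}.
\]
Each king $x\neq v$ earns the \emph{bonus} $\sum_{m=D_x}^{\infty}f_{v,x}(m,Y_v(T-x))$. Whenever $l,x\ne v$, $l\succ x$, and $x\in K(T^{xl})$, agent $l$ earns the \emph{fee}
\[
f_{v,x}\bigl(D_x(T-l),\,Y_v(T-l-x)\bigr).
\]
The root pays each agent $\varepsilon$ times the sum of that agent's bonus and fees.

Let $P_v(j)$ be what $j$ holds after Steps 2 and 3. This is defined for every $v$, king or not. Averaging over the root gives $j$ the amount $\sum_vw_vP_v(j)$.

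\item \textbf{Tolls.} These averages are now adjusted. For each agent $l$ and each king $x$ who is nearly covered through $l$ by at least one king, $l$ pays the \emph{toll} $\gamma w_x/D_x$. It is divided equally among the kings who nearly cover $x$ through $l$. The resulting amounts are $r(T)$.
\end{enumerate}

The tolls deal with a match that costs its loser her status as a king. The winner of such a match receives no share from the loser, but she is released from a toll. The side payments put enough at stake in the matches of two kinds of kings with small $w_x$: a runner-up whose record sets her own share, and a king far behind the leader.

The scale of the payments made by $v$ is
\[
\tau_v=\max\{D_v,\mu(T-v)\}.
\]
The next three lemmas are proved in the appendix.

\begin{lemma}[Weights]\label{lem:weights}
Let $y$ be an agent in any tournament.
\begin{enumerate}
\item[(a)] If $X$ is the set of agents covered by $y$, then $D_x>D_y$ on $X$, $e(X)\le e_y/8$, and $\sum_{x\in X}2^{-D_x}\le\frac32\,2^{-D_y}$.
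\item[(b)] If $X$ is the set of agents nearly covered by $y$, then $D_x\geq D_y$ on $X$ and $e(X)\le2e_y$.
\item[(c)] $e_y\le Z\le Z^+\le2Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Scales]\label{lem:scales}
Let $v$ be any agent.
\begin{enumerate}
\item[(a)] For $x\ne v$ we have $\tau_v\le\max\{D_v,D_x+3\}$. In particular, $\tau_v\le2D_x$ if $D_x\geq D_v/2$.
\item[(b)] For $l\succ v$ we have $\tau_v-2\le\tau_{v,l}\le2\tau_v$.
\item[(c)] $q_v\geq L/\tau_v$ and $(1-w_v)q_v\le(L+6)/\tau_v$.
\item[(d)] If $w_v\geq1/2$, then $m_{v,l}\geq D_v$ for all $l\succ v$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Budget]\label{lem:budget}
For every $v$, the bonuses and fees sum to at most $40/\tau_v$.
\end{lemma}

By Lemmas~\ref{lem:scales}(b) and~\ref{lem:budget}, for $j\neq v$,
\begin{equation}\label{eq:P}
\frac1{2\tau_v}\le P_v(j)\le\frac2{\tau_v}\quad\text{if }j\succ v,\qquad
0\le P_v(j)\le\frac{40\varepsilon}{\tau_v}\quad\text{if }v\succ j.
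\end{equation}
By Lemmas~\ref{lem:weights}(b) and~\ref{lem:scales}(a), for every king $y$,
\begin{equation}\label{eq:toll}
\sum_{x\text{ nearly covered by }y}\frac{\gamma w_x}{D_x}\le\frac{4\gamma w_y}{\tau_y}\le\frac{w_y}{2\tau_y}.
\end{equation}

\begin{theorem}\label{thm:fair}
KS is a tournament rule, and it is $3$-king consistent and DSTC.
\end{theorem}

\begin{proof}
Every step conserves probability. The root can afford her payments by Lemmas~\ref{lem:scales}(c) and~\ref{lem:budget}. Charge each toll paid by $l$ to one of the kings $y$ who receive it. Since $l\succ y$, (\ref{eq:P}) and (\ref{eq:toll}) show that the tolls of $l$ charged to $y$ sum to at most $w_yP_y(l)$. So $r(T)$ is a distribution.

If $r_l(T)>0$, then $l$ is a king or beats some $x\in K(T^{xl})$. (A king $x$ whom $l$ beats remains a king in $T^{xl}$.) In the second case take any $u\notin\{l,x\}$ and a path of length at most $2$ from $x$ to $u$ in $T^{xl}$. If it passes through $l$, then $l\succ u$. Otherwise it is a path in $T$, and we prefix it with $l\succ x$. So $l$ is a $3$-king.

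Let $U$ be dominant. An undefeated agent is the only $3$-king of both $T$ and $T|_U$, so suppose there is none. Then $|U|\geq3$. Restricting to a dominant set changes neither the kings nor the losses of the remaining agents, so it preserves $w$. For $v,l\in U$ the set $U\setminus\{v,l\}$ is dominant in $T-v-l$, so $\mu(T-v-l)$ is preserved too. Only members of $U$ beat members of $U$. Hence shares, bonuses, and tolls agree in $T$ and $T|_U$, as do the fees for beating members of $U$.

Finally, no fee is earned for a win $l\succ x$ with $x\notin U$. Indeed, some member of $U$ beats $l$, and that member covers $x$ in $T^{xl}$.
\qed
\end{proof}

\section{Lower Bounds}

Before analyzing incentives under KS, we check that its distance guarantee cannot be improved.

\begin{theorem}\label{thm:lower}
If a cover consistent rule on $n\geq5$ agents is 2-$\nm{\lambda}$-$\alpha$, then $\alpha\geq1/(3(\lambda+2)^3+9)$. In particular, no cover consistent rule on $n\geq 5$ agents is 2-$\pnm$.
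\end{theorem}

\begin{proof}
Let $\kappa=\lambda+1$. If $j$ is covered in $T$, then $r_j(T)=0$. Non-manipulability in both directions between $T$ and $T^{ij}$ then gives
\begin{equation}\label{eq:star}
r_j(T^{ij})/\kappa-\alpha\le r_i(T)-r_i(T^{ij})\le\kappa\, r_j(T^{ij})+\alpha .
\end{equation}
Let five agents $a,b,x,y,z$ beat all the others, whose mutual results stay fixed. Averaging $r$ over relabelings of these five preserves cover consistency and (\ref{eq:star}). We use nothing else, so we may assume that $r$ is invariant under such relabelings.

Let $b\succ a$, let $a$ beat $x,y,z$, and let $x\succ y\succ z$. For $U\subseteq\{x,y,z\}$, let $b$ lose exactly to $U$. Call the tournament $T_U$ if $z\succ x$, and $R_U$ if $x\succ z$. Agent $a$ covers each member of $\{x,y,z\}$ who loses to $b$.

Reversing $y\succ z$ in $T_{xy}$ keeps $z$ covered and makes $x$ cover $y$. So $r_y(T_{xy})\le\alpha$ by (\ref{eq:star}). By symmetry $r_b(T_x)=r_b(T_y)$. Applying (\ref{eq:star}) at $T_y$ and at $T_x$ gives
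\[
r_x(T_{xy})/\kappa-\alpha\le r_b(T_y)-r_b(T_{xy})=r_b(T_x)-r_b(T_{xy})\le(\kappa+1)\alpha .
\]
Let $p=r(R_{xy})$, which is supported on $\{a,b,x\}$. Reversing the match between $x$ and $z$ shows that $p_x\le r_x(T_{xy})+\alpha\le(\kappa+1)^2\alpha$.

In $R_x$ the agents $a,x,b$ form a dominant cycle and receive $1/3$ each. Agent $y$ is covered in both $R_x$ and $R_{xy}$, so $p_b\le1/3+\alpha$. The map $(a,x,y,b)\mapsto(b,a,x,y)$ is an isomorphism from $R_{xy}$ to $R_y$, so $r_b(R_y)=p_a$. Applying (\ref{eq:star}) at $R_y$ gives $p_a-p_b\le\kappa p_x+\alpha$. Altogether,
\[
1=p_a+p_b+p_x\le\tfrac23+3\alpha+(\kappa+1)^3\alpha .
\]
For the last claim, there are finitely many tournaments on $n$ agents, so a 2-$\pnm$ rule on $n$ agents is 2-$\nm{\lambda}$ for some finite $\lambda$.
\qed
\end{proof}

\section{Upper Bounds}

\begin{theorem}\label{thm:main}
For every number of agents, KS is monotone and 2-$\nm{\lambda}$ with $\lambda=3\cdot10^9$.
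\end{theorem}

Throughout this section $i\succ j$ in $T$, and $T'=T^{ij}$. Primes denote quantities computed in $T'$. Divide the kings other than $i$ and $j$ into those who continue, enter, and fall out:
\[
C=(K\cap K')\setminus\{i,j\},\quad E=K'\setminus(K\cup\{i,j\}),\quad F=K\setminus(K'\cup\{i,j\}).
\]
Let $\rho=Z/Z'$, so that $w'_v=\rho w_v$ on $C$. For $v\notin\{i,j\}$ put
\[
\sigma_v=\ind{i\in K}\,f_{v,i}(D_i,Y_v(T-i)),\qquad
\sigma'_v=\ind{j\in K'}\,f_{v,j}(D'_j,Y_v(T-j)).
\]
The \emph{stake} of the match is $s=s_i+s_j+s_0$, where
\[
s_i=\frac{w_i}{\tau_i},\qquad s_j=\frac{w'_j}{\tau'_j},\qquad s_0=\sum_{v\in C}\min\{w_v,w'_v\}(\sigma_v+\sigma'_v).
\]
Exchanging $(T,i)$ with $(T',j)$ leaves $s$ unchanged. It therefore suffices to bound the gain of $j$ above and below by constant multiples of $s$. We begin with the effect of the reversal on the distribution of the root.

\begin{lemma}\label{lem:flip}
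\begin{enumerate}
\item[(a)] Each member of $E$ beats $j$ and is covered by $i$ in $T$. If $i\notin K$, then $i\notin K'$ and $E=\emptyset$. Symmetrically, each member of $F$ is covered by $j$ in $T'$, and if $j\notin K'$, then $j\notin K$ and $F=\emptyset$.
\item[(b)] $1/17\le\rho\le17$ and $-w'_j\le\rho-1\le\rho w_i$.
\item[(c)] $\frac{15}{16}w'_j(1-w_j)\le w'_j-w_j\le w'_j(1-w_j)$.
\item[(d)] $w'(E)\le\rho w_i/8$ and $w(F)\le2w'_j(1-w_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y\neq i$ covers $x\neq j$ in $T$, she still does in $T'$. So a covered $i$ stays covered. Moreover, a king who covers $x\in E$ in $T$ must be $i$, and the new path from $x$ to $i$ must pass through $j$. This proves (a).

By (a) and Lemma~\ref{lem:weights}(a), the agents in $E\cup\{i\}$ contribute at most $\frac3{16}\ind{i\in K}e_i$ to $Z'$. Hence
\begin{equation}\label{eq:Z}
Z'(1-w'_j)\le Z(1-w_j).
\end{equation}
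This gives $\rho\geq1-w'_j$ and $Z'\le Z+16e_j\le17Z$. The rest of (b) follows by symmetry.

Multiplying (\ref{eq:Z}) by $Zw_j\le\theta Z'w'_j$ gives $w_j(1-w'_j)\le\theta w'_j(1-w_j)$. Since $w'_j-w_j=w'_j(1-w_j)-w_j(1-w'_j)$, we get (c).

Lemma~\ref{lem:weights}(a) gives $w'(E)\le\rho w_i/8$ and $w(F)\le w'_j/(8\rho)$. If $w'_j<1/2$, then both $\rho$ and $1-w_j$ exceed $1/2$, and (d) follows. Otherwise use $w(F)\le1-w_j$.
\qed
\end{proof}

Next we fix a root outside the pair.

\begin{lemma}\label{lem:fixed}
For $v\notin\{i,j\}$,
\[
\varepsilon\theta(\sigma_v+\sigma'_v)\le P'_v(j)-P_v(j)\le10(\sigma_v+\sigma'_v).
\]
\end{lemma}

\begin{proof}
Let $G=T-j=T'-j$. Say that $j$ \emph{leads} if $j\succ v$ and $e'_j\geq Y_v(G)$. In that case $j\in K'$, because an agent covering $j$ in $T'$ would beat $v$ and have weight more than $e'_j$ in $G$. Thus
\begin{equation}\label{eq:lead}
\text{if $j$ leads, then }(D'_j+D_v)^{-2}\le2\sigma'_v .
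\end{equation}

\emph{Share.} The share of $j$ cannot decrease. It changes only if $j\succ v$ and $2D'_j<\mu(G-v)$. Then $Y_v(G)\le Z^+(G-v)\le2\theta^{2D'_j-3}\le e'_j$, so $j$ leads. Also
\[
\tau'_{v,j}=\max\{D_v,2D'_j\}\geq\tfrac23(D'_j+D_v),\qquad \tau_{v,j}\le\tau'_{v,j}+2 .
\]
By (\ref{eq:lead}), the share grows by at most $2/(\tau'_{v,j})^2\le9\sigma'_v$.

\emph{Bonus.} The bonus of $j$ grows by exactly $\sigma'_v$, unless $j\in K'\setminus K$. In that case it grows by a whole series with first term $\sigma'_v$. Some agent covers $j$ in $T$. If $j\succ v$, this agent also beats $v$, which gives $Y_v(G)\geq e'_j$. Comparison with geometric series now bounds the whole series by $3\sigma'_v$.

\emph{Fees.} The fee for beating $x$, when it is earned, is $a_x=f_{v,x}(D_x(G),Y_v(G-x))$ in both tournaments. Agent $j$ newly earns $a_i$ exactly when $i\in K$.

For $x\notin\{i,v\}$ with $j\succ x$, apply Lemma~\ref{lem:flip}(a) to $T^{xj}$ and $(T')^{xj}$. Agent $x$ beats $j$ in both, so $j$ does not cover her, and the fee is not lost. If it is newly earned, then $i$ is a king of $T^{xj}$ who covers $x$ there, and hence also in $G$. In that event $i\in K$ as well. Indeed, by the same lemma she could cease to be a king on passing from $T^{xj}$ to $T$ only by being covered by $j$, whom she beats.

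If $i$ covers $x$ in $G$ and $x\succ v$, then $i\succ v$. For every $x\succ v$ in $G$,
\[
Y_v(G)\le e_x(G)+Y_v(G-x)\le16Y_v(G).
\]
So by Lemma~\ref{lem:weights}(a), the fees $a_x$ of the agents covered by $i$ in $G$ sum to at most $2a_i$. Thus the fees of $j$ are unchanged if $i\notin K$, and grow by an amount in $[a_i,3a_i]$ if $i\in K$.

It remains to compare $a_i$ with $\sigma_v$ when $i\in K$. They are equal if $v\succ i$, so let $i\succ v$. We have $D_i(G)=D_i$ and
\[
\theta\, Y_v(G-i)\le Y_v(T-i)\le Y_v(G-i)+\ind{j\succ v}e'_j .
\]
The first inequality gives $a_i\geq\theta\sigma_v$. If $\ind{j\succ v}e'_j\le e_i+Y_v(G-i)$, the second gives $a_i\le2\sigma_v$. Otherwise $j$ leads and $D'_j<D_i$, so $a_i\le\sigma_v+2\sigma'_v$ by (\ref{eq:lead}).

In total, $P'_v(j)-P_v(j)$ lies between $\varepsilon(\theta\sigma_v+\sigma'_v)$ and $9\sigma'_v+\varepsilon(6\sigma_v+9\sigma'_v)$.
\qed
\end{proof}

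Let $X$ be the set of kings $x$ for which $j$ pays a toll in $T$. Let $O$ be $w_jP_j(j)$ plus the tolls that $j$ receives. Then
\[
r_j(T)=O+\sum_{v\neq j}w_v\Bigl(P_v(j)-\frac{\gamma\ind{v\in X}}{D_v}\Bigr).
\]
Accordingly, write $r_j(T')-r_j(T)=\Delta_1+\Delta_2+\Delta_3$. Here $\Delta_1=O'-O$, while $\Delta_2$ collects the terms with $v\in E\cup\{i\}$ and $\Delta_3$ collects those with $v\in C\cup F$.

\begin{lemma}\label{lem:one}
$\frac14s_j+12(1-w_j)s_j\le\Delta_1\le49s_j$.
\end{lemma}

\begin{proof}
Note that $w_j\le w'_j$ and $\tau'_j\le\tau_j\le\tau'_j+1$. By Lemma~\ref{lem:budget} and (\ref{eq:toll}), both $O-w_jq_j$ and $O'-w'_jq'_j$ lie in $[-40\varepsilon s_j,\,4\gamma s_j]$. Hence $\Delta_1$ is within $s_j/12$ of
\[
(w'_j-w_j)q_j+w'_j(q'_j-q_j).
\]
By Lemmas~\ref{lem:flip}(c) and~\ref{lem:scales}(c), the first summand lies between $16(1-w_j)s_j$ and $46s_j$. For the second,
\[
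q'_j-q_j=\frac1{\tau_{j,i}}-\sum_{l\succ j,\ l\neq i}\Bigl(\frac1{\tau'_{j,l}}-\frac1{\tau_{j,l}}\Bigr),
\qquad \frac1{3\tau'_j}\le\frac1{\tau_{j,i}}\le\frac2{\tau'_j}.
\]
In the sum, $m'_{j,l}=m_{j,l}$, so $0\le\tau_{j,l}-\tau'_{j,l}\le1$. There are at most $D'_j$ terms, each between $0$ and $1/(D'_j(\tau_j-2))$. So the sum is at most $2/\tau'_j$. By Lemma~\ref{lem:scales}(d) it vanishes if $w_j\geq1/2$. It is therefore always at most $4(1-w_j)/\tau'_j$. Adding these estimates proves the lemma.
\qed
\end{proof}

\begin{lemma}\label{lem:two}
$\frac1{2000}s_i-\frac18s_j\le\Delta_2\le13s_i$.
\end{lemma}

\begin{proof}
If $i\notin K$, then $\Delta_2=s_i=0$. So let $i\in K$. For $v\in E$ we have $D_v>D_i$, and hence $\tau'_v\geq D_v\geq\tau_i/2$. Also $\tau_i\le\tau'_i\le\tau_i+1$. If $i\in X$, then $\tau_i\le2D_i$ by Lemmas~\ref{lem:weights}(b) and~\ref{lem:scales}(a). By (\ref{eq:P}),
\[
\Delta_2\le\bigl(w'_i+w'(E)\bigr)\frac4{\tau_i}+2\gamma s_i\le\Bigl(\frac{3\rho}4+2\gamma\Bigr)s_i\le13s_i .
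\]
For the lower bound, (\ref{eq:P}) gives $w_iP_i(j)\le40\varepsilon s_i$. At least one of the following cases applies.

\emph{Case 1: $i\in K'$.} Then $w'_i=\rho w_i/16$ and $P'_i(j)\geq1/(3\tau_i)$. Also $i\notin X'$, as $j$ beats $i$ in $T'$. The tolls for $E$ are at most $2\gamma w'(E)/\tau_i\le\gamma\rho s_i/4$. So
\[
\Delta_2\geq\rho\bigl(\tfrac1{48}-\tfrac\gamma4\bigr)s_i-40\varepsilon s_i\geq s_i/2000 .
\]

\emph{Case 2: some $y\in K'\setminus\{j\}$ covers $i$ in $T'$.} Since $y\succ i$, we have $y\notin E$, so $y\in C$. As $i$ is a king of $T$, agent $y$ nearly covers her through $j$ in $T$. Thus $i\in X$, and $j$ is released from the toll $\gamma w_i/D_i$. Moreover $e_y\geq e_i$, so $w_i\le1/2$, and $\rho\le2$ by Lemma~\ref{lem:flip}(b). The tolls for $E$ are then at most $\gamma w_i/(4D_i)$. So $\Delta_2\geq(\frac34\gamma-40\varepsilon)s_i\geq s_i/2000$.

\emph{Case 3: $j\in K'$ and $j$ covers $i$ in $T'$.} A member of $E$ would give a path of length $2$ from $i$ to $j$. So $E=\emptyset$ and $\Delta_2\geq-40\varepsilon s_i$. Also $D'_j\le D_i$, which gives $w'_j\geq\rho w_i\geq w_i/17$ and $\tau'_j\le D_i+4\le2\tau_i$. Thus $s_j/8\geq s_i/272$, and the bound follows.
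\qed
\end{proof}

\begin{lemma}\label{lem:three}
$6\cdot10^{-8}s_0-12(1-w_j)s_j\le\Delta_3\le171s_0+4s_i+s_j$.
\end{lemma}

\begin{proof}
Let $x\in C\cap X'$, and let $y\in K'$ nearly cover $x$ through $j$ in $T'$. Then $y\neq i$, since otherwise $i$ would cover $x$ in $T$. Also $y\notin E$, since $j\succ y$. So $y\in C$ and $x\in X$. Charging these tolls to the agents $y$ by (\ref{eq:P}) and (\ref{eq:toll}) shows that
\[
N:=\sum_{v\in C}w_vP_v(j)-\sum_{x\in C\cap X'}\frac{\gamma w_x}{D_x}
\quad\text{satisfies}\quad 0\le N\le\sum_{v\in C}w_vP_v(j).
\]
Using $C\cap X'\subseteq X$, we can write
\begin{align*}
\Delta_3={}&\sum_{v\in C}w'_v\bigl(P'_v(j)-P_v(j)\bigr)+(\rho-1)N\\
&+\sum_{x\in X\setminus(X'\cup\{i\})}\frac{\gamma w_x}{D_x}-\sum_{v\in F}w_vP_v(j).
\end{align*}
By Lemmas~\ref{lem:flip}(b) and~\ref{lem:fixed}, the first term lies in $[\varepsilon\theta s_0,\,170s_0]$.

For the second term, we claim that every $v\in C$ satisfies
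\begin{equation}\label{eq:far}
w'_jP_v(j)\le4s_j+2^{-L}\sigma'_v,\qquad w_iP_v(j)\le4s_i+2^{-L}\sigma_v .
\end{equation}
To prove the first inequality we may assume $j\in K'$. If $D_v\geq D'_j/2$, then $\tau'_j\le2D_v\le2\tau_v$, so $P_v(j)\le4/\tau'_j$. Otherwise
\[
w'_j\le e'_j/e_v=2^{4D_v-4D'_j}\le2^{-D_v}\,2^{-(D'_j+D_v)}\le2^{-L}\sigma'_v .
\]
The second inequality is proved in the same way. By (\ref{eq:far}), Lemma~\ref{lem:flip}(b), and the bounds $w(C)\le1-w_j$ and $\rho w(C)\le1$,
\[
-4(1-w_j)s_j-17\cdot2^{-L}s_0\le(\rho-1)N\le4s_i+17\cdot2^{-L}s_0 .
\]

Each $x$ in the third term either belongs to $F$ or is nearly covered in $T$ by a member of $F$. Indeed, the king who nearly covers $x$ through $j$ is not $i$, because $i\succ j$. If both she and $x$ were in $C$, then $x$ would be in $X'$. By Lemmas~\ref{lem:weights}(b) and~\ref{lem:flip}(d), the values $w_x$ in this term sum to at most $3w(F)\le6w'_j$. Each such $x$ has $D_x>D'_j$, and so $D_x\geq\tau'_j/2$. The third term therefore lies in $[0,12\gamma s_j]$.

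Finally, each $v\in F$ has $\tau_v\geq D_v\geq\tau'_j/2$. So the last sum lies between $0$ and $4w(F)/\tau'_j\le8(1-w_j)s_j$. Adding the four estimates proves the lemma.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Adding Lemmas~\ref{lem:one}, \ref{lem:two}, and~\ref{lem:three} gives
\[
6\cdot10^{-8}\,s\le r_j(T')-r_j(T)\le171\,s .
\]
By the symmetry of $s$, the same bounds hold for $r_i(T)-r_i(T')$. So KS is monotone. The gain of $j$ is at most $171/(6\cdot10^{-8})<3\cdot10^9$ times the loss of $i$.
\qed
\end{proof}

\begin{corollary}
Let $k\geq2$. If $k\geq3$, some monotone, DSTC, $k$-king consistent rule is 2-$\nm{\lambda}$ with $\lambda$ independent of $n$. If $k=2$ and $n\geq5$, no $k$-king consistent rule is even 2-$\pnm$.
\end{corollary}

\section{Discussion}

The linear lower bounds of~\cite{PSX} left open whether strong fairness requires selfishness to grow with the field. On the scale of $k$-kings it does not. Every guarantee that is attainable for all $n$ when utility is nontransferable is attainable with one constant $\lambda$, together with monotonicity and DSTC.

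Our constant is far too large to describe real agents, and the only lower bound we know for $3$-king consistency is $\lambda\geq1$~\cite{PSX}. Narrowing this gap is the most direct open problem. A second question concerns where the probability goes. In a close race KS passes most of it to the agents who beat the root, and these need not be kings. Can a rule with bounded selfishness select a king with probability close to $1$ for all $n$? Finally, our analysis covers pairs only. We do not know whether it has an analogue for the larger coalitions defined in~\cite{DLW}.

\appendix
\section{Omitted Proofs}

We use the standard fact that at most $2t+1$ agents of a tournament have at most $t$ losses. It holds because any $m$ agents lose $(m-1)/2$ matches on average among themselves. We also use that deleting an agent multiplies each remaining weight by $1$ or $16$.

\begin{proof}[of Lemma~\ref{lem:weights}]
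By the fact above, the sorted loss counts in $T|_X$ are at least $0,1,1,2,2,\dots$. So for $0<t<1$,
\[
\sum_{x\in X}t^{d_x(T|_X)}\le\frac{1+t}{1-t}.
\]
An agent covered by $y$ loses to $y$ and to everyone who beats $y$, and none of these lies in $X$. So in (a) we have $d_x\geq d_y+1+d_x(T|_X)$. In (b) exactly one of these losses is missing, so $d_x\geq d_y+d_x(T|_X)$. Taking $t=1/16$ and $t=1/2$ proves (a) and (b).

For (c), an agent of maximum weight is a king by (a). Every non-king is covered by a king, so (a) also gives $Z^+\le\frac98Z$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:scales}]
(a) Lemma~\ref{lem:weights}(c) gives $Z(T-v)\geq e_x(T-v)\geq e_x$. Hence $\mu(T-v)\le D_x+3$.

(b) We have $Z(T-v-l)\le16Z^+(T-v)\le32Z(T-v)$, and $2D_l\geq D_l+3\geq\mu(T-v)$. So $m_{v,l}\geq\mu(T-v)-2$, which gives the lower bound.

Since $l\succ v$, the weight of $l$ in $T-v$ is $e_l$. Call $l$ \emph{exceptional} if $e_l>Z^+(T-v)/2$. At most one $l$ is exceptional. She satisfies $D_l\le\mu(T-v)$, and hence $\tau_{v,l}\le2\tau_v$. For every other $l$,
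\[
2Z(T-v-l)\geq Z^+(T-v-l)\geq Z^+(T-v)-e_l\geq Z(T-v)/2,
\]
so $\tau_{v,l}\le\tau_v+1$.

(c) Every $\tau_{v,l}$ is at least $t=\max\{D_v,\tau_v-2\}$. So $q_v\geq(t-d_v)/t\geq L/\tau_v$. Let $g=\tau_v-D_v$. Counting only the non-exceptional agents gives
\[
q_v\le1-\frac{d_v-1}{\tau_v+1}\le\frac{L+g+2}{\tau_v}.
\]
It remains to show that $(1-w_v)g\le4$, and we may assume $g>4$. Then $\mu(T-v)=D_v+g$. By (a), $v$ has the fewest losses, so she is a king. Hence
\[
1-w_v\le Z^+(T-v)/e_v\le2\theta^{g-3}\le4/g .
\]

(d) Here $Z\le2e_v$. So $Z(T-v-l)\le\theta^{-2}Z^+\le\theta^{-3}e_v$, which says that $\mu(T-v-l)\geq D_v$. Also $e_l\le Z\le2e_v$, so $D_l\geq D_v$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:budget}]
For $x\neq v$ put $M_x=D_x+D_v$, and let $h=\min_{x\neq v}M_x-1$. Then $h\geq79$, and $h\geq\tau_v$ by Lemma~\ref{lem:scales}(a). We treat the two summands of $f_{v,x}$ separately. Note that $D_x(T-l)=D_x-1$ in every fee.

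Through the first summand, the bonus of $x$ and the fees for beating $x$ total at most $2(1+d_x)2^{-M_x}\le2M_x2^{-M_x}$. At most $2M$ agents have $M_x=M$. So the contribution is at most $\sum_{M>h}4M^22^{-M}\le1/h$.

The second summand concerns only agents $x\succ v$. Suppose there are some, let $Y=Y_v(T)$, and let $x_0$ be one of maximum weight. Each of the others has weight at most $Y/2$.

The bonus of $x_0$ contributes at most $\sum_{M>h}M^{-2}\le1/h$. For $x\neq x_0$ we have $Y_v(T-x)\geq Y/2$, so her bonus contributes at most $3e_x/(Yh^2)$. These amounts sum to at most $3/h^2$.

In the fee that $l$ earns for beating $x$, the fraction $\theta^m/(\theta^m+Y_v(T-l-x))$ has numerator $16e_x$ and denominator at least $Y-\ind{l\succ v}e_l$. The fees with $l\neq x_0$ therefore contribute at most
\[
\sum_{x\succ v}\frac{d_x}{(M_x-1)^2}\cdot\frac{32e_x}{Y}\le\frac{32}h .
\]
Those with $l=x_0$ contribute at most
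\[
\frac1{h^2}\sum_{x\succ v,\ x\ne x_0}\frac{16e_x}{Y-e_{x_0}}\le\frac{16}{h^2}.
\]
The total is at most $34/h+19/h^2\le40/\tau_v$.
\qed
\end{proof}

\end{document}
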